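# An All-or-Nothing Threshold for the Surrogate Knapsack Relaxation of Random Planar Facility Location Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The surrogate knapsack polytope of the capacitated facility location problem records only that the open depots have enough capacity in total. In experiments it nevertheless often closes most of the duality gap. We ask when it does so, for $m$ depots in the unit square and transportation costs equal to $\tau$ times the Euclidean distance.

First we allow arbitrary locations and demands, with capacities at most $U$, and perturb the fixed costs by independent Gaussian noise of standard deviation $\sigma$. If $U\tau\sqrt{m\log m}=o(\sigma)$, then adding the polytope to the LP-relaxation gives an integer optimum with high probability.

Next we take a random model with $\Theta(m)$ clients, uniform locations, uniform demands and capacities on overlapping ranges, and smoothly distributed fixed costs. With high probability, the polytope closes the entire gap if $\tau\sqrt{m\log m}\to0$. If $\tau$ is bounded and $\tau\sqrt m$ exceeds a fixed power of $\log m$, then with high probability the fraction closed is smaller than every power of $1/m$, even if the single-node flow polytope is added too. Up to logarithmic factors, the change occurs where the total transportation cost equals the fixed cost of one depot.

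*Key words:* Location problems; Knapsack polytope; Duality gap; Probabilistic analysis.

---

We investigate two relaxations of the capacitated facility location (CFL) problem in which all clients are merged into one: the surrogate knapsack polytope and the single-node flow polytope. Aardal (1998) generated cutting planes from both for the random planar test problems of Cornuéjols, Sridharan and Thizy (1991). She found the knapsack cover inequalities to be the most effective class in her study, and called their success surprising, since the knapsack relaxation discards so much of the problem. Her tables also show the effect fading with size. On average the covers close 87% of the duality gap with 8 depots, and 32% with 50 depots. We ask why a relaxation that ignores all distances can close the gap, and where it stops doing so.

Earlier theory for CFL is mostly about the worst case. Cornuéjols et al. (1991) compared the Lagrangean bounds with each other. Kolliopoulos and Moysoglou (2014) showed that the submodular inequalities of Aardal, Pochet and Wolsey (1995) leave an unbounded ratio, and An, Singh and Svensson (2017) gave a relaxation with bounded ratio for metric costs. For random data, Piersma (1999) studied the optimal value of CFL, and Ahn et al. (1988) a relaxation of the uncapacitated $k$-median problem. Small additive gaps are known for random knapsack problems (Lueker (1982)) and for random integer programs with few constraints (Dyer and Frieze (1989), Borst et al. (2023)). We know of no earlier result on the fraction of the gap that the knapsack polytope closes on random instances of CFL.

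In Section 1 we define the relaxations and the random models, and state our two theorems.

In Section 2 we show that the knapsack relaxation is exact with high probability when transportation is cheap compared with the noise $\sigma$ in the fixed costs. The closest earlier results concern the stability of a linear 0–1 optimum under random costs; see the isolation lemma of Beier and Vöcking (2006), and Friedlander (2026). Applied directly, isolation shows that the knapsack optimum remains optimal for CFL when the total transportation cost is $o(\sigma/m)$. On our random instances we allow a total that is larger by a factor of about $m$, and we obtain exactness of the relaxation.

In Sections 3 and 4 we show that, in the random model, this range cannot be extended by more than a power of $\log m$. Beyond it the LP solution has many small fractional components. Their capacities combine to place the solution almost inside both polytopes, although each component contributes to the gap and violates a local flow cover inequality.

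## 1 Problem Formulation

Let $M$ be a set of $m\ge2$ depots and $N$ a disjoint set of $n$ clients. We call both *sites*. Depot $j$ has capacity $u_j>0$ and fixed cost $f_j$. Client $k$ has demand $d_k>0$, and $d(N)$ is the total demand. Each site $i$ has a location $x_i\in Q=[0,1]^2$, and the unit cost on arc $(j,k)$ is $c_{jk}=\tau|x_j-x_k|$, where $\tau>0$. The LP-relaxation of CFL is to minimize $\sum c_{jk}v_{jk}+\sum f_jy_j$ subject to

$$\sum_{j}v_{jk}=d_k,\qquad v_j:=\sum_k v_{jk}\le u_jy_j,\qquad 0\le v_{jk}\le d_ky_j,\qquad 0\le y_j\le1. \tag{1}$$

Its value is $z_{LP}$, and $z_{IP}$ is the value when $y$ is integer. Let

$$X^K=\Big\{y\in\{0,1\}^M:\ \sum_j u_jy_j\ge d(N)\Big\},$$

$$X^{SNF}=\Big\{((v_j),y):\ \sum_j v_j=d(N),\ 0\le v_j\le u_jy_j,\ y\in\{0,1\}^M\Big\}.$$

Adding to (1) all valid inequalities for $X^K$, or for $X^{SNF}$, gives the bounds $z_K$ and $z_{SNF}$. Thus $z_{LP}\le z_K\le z_{SNF}\le z_{IP}$.

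For comparison we use the flow cover inequalities of Padberg, Van Roy and Wolsey (1985) with one client and two depots. If $e=u_i+u_j-d_k>0$, the inequality is

$$v_{ik}+v_{jk}+(u_i-e)^+(1-y_i)+(u_j-e)^+(1-y_j)\le d_k. \tag{2}$$

Let $z_{FC}\le z_{IP}$ be the bound obtained by adding all inequalities (2) to (1).

**Definition 1** A random variable $f$ is *$\sigma$-smooth* if it has a density $e^{-V}$ on an interval $(s,\infty)$, $s\ge-\infty$, where $V$ is twice continuously differentiable, the density tends to zero at both ends, and

$$\mathbb E\,V'(f)^2\le\sigma^{-2},\qquad \mathbb E\sup_{t\ge0}V''(f+t)^+\le\sigma^{-2}.$$

A Gaussian variable with any mean and variance $\sigma^2$ is $\sigma$-smooth. Lognormal variables, and gamma variables of shape greater than 2, are $\sigma$-smooth for some $\sigma>0$.

**Theorem 1** *Take any feasible instance in $Q$ with capacities at most $U$, and let its fixed costs be independent and $\sigma$-smooth. With probability at least*

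$$1-C\,\frac{U\tau\sqrt{m\log m}}{\sigma},$$

*every optimal solution of the relaxation defining $z_K$ has integer $y$, so that $z_K=z_{IP}$. Here $C$ is an absolute constant.*

The bound does not depend on the number of clients or on their demands.

**Definition 2** In the *random model* all of the following data are independent. The locations are uniform on $Q$, the demands are uniform on $[1,a]$, and the capacities are uniform on $[1,b]$. The unit prices $r_j$ have a fixed $\sigma$-smooth distribution on $(0,\infty)$. The fixed costs are $f_j=u_jr_j$. The numbers $a,b\ge2$ are fixed, and $n/m\to\nu>0$, where $\nu(1+a)<1+b$.

The last condition says that the ratio of total capacity to total demand tends to a limit greater than one. The parameter $\tau$ may depend on $m$. We write w.h.p. for "with probability tending to one as $m\to\infty$".

**Theorem 2** *There is an absolute constant $\kappa$ such that the following hold in the random model.*

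*(a) If $\tau\sqrt{m\log m}\to0$, then w.h.p. $z_{LP}<z_K=z_{IP}$.*

*(b) If $\tau$ is bounded and $\tau\sqrt m\ge(\log m)^{\kappa+2}$, then w.h.p.*

$$z_{SNF}-z_{LP}\le\exp\Big(-\frac{\tau\sqrt m}{(\log m)^{\kappa}}\Big),\qquad z_{IP}-z_{LP}\ge z_{FC}-z_{LP}\ge\frac{\tau^2}{(\log m)^{\kappa}}.$$

In case (b), each of the two polytopes therefore closes a fraction at most $m^{1-\log m}$ of the gap.

The quantity $\tau\sqrt m$ has a direct meaning. W.h.p. half of the clients have no depot within distance $1/(3\sqrt m)$. Together with Lemma 7 below, this shows that the transportation cost of the LP optimum is $\tau\sqrt m$ up to a factor $O(\log m)$. A typical fixed cost is of constant order.

## 2 Exactness of the Knapsack Relaxation

We start from a cost vector for which a given integer point solves the knapsack problem, and shift it to a cost vector for which the same point solves the relaxation of CFL. We then show that these shifts lose little probability. The argument is related in spirit to the normal cone decomposition behind Steiner's formula, and to Vitale's (1996) Gaussian form of the Wills functional. It uses no property of knapsack sets, so we state it in general.

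**Proposition 3** *Let $Y\subset\mathbb R^m$ be finite and nonempty, let $T$ be a real function on $\operatorname{conv}(Y)$, and let $H\subset\mathbb R^m_+$ be bounded. Assume that for each $\hat y\in Y$ there is an $h(\hat y)\in H$ with*

$$T(y)\ge T(\hat y)-h(\hat y)\cdot(y-\hat y)\quad\text{for all }y\in\operatorname{conv}(Y). \tag{3}$$

*Let $f_1,\dots,f_m$ be independent and $\sigma$-smooth, with densities $e^{-V_j}$. Then $f\cdot y+T(y)$ has a unique minimizer on $\operatorname{conv}(Y)$, and this minimizer lies in $Y$, with probability at least*

$$\exp\Big(-\mathbb E\sup_{h\in H}\sum_jV_j'(f_j)h_j-\frac1{2\sigma^2}\sum_j\sup_{h\in H}h_j^2\Big).$$

*Proof.* Let $W(\hat y)$ be the set of vectors $g$ for which $\hat y$ is the unique minimizer of $g\cdot y$ on $Y$. These cones are disjoint and cover almost all of $\mathbb R^m$. Let $g\in W(\hat y)$ and $f=g+h(\hat y)$. For $y\in\operatorname{conv}(Y)$ with $y\ne\hat y$, inequality (3) gives

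$$f\cdot y+T(y)\ \ge\ g\cdot y+h(\hat y)\cdot\hat y+T(\hat y)\ >\ f\cdot\hat y+T(\hat y).$$

So $\hat y$ is the unique minimizer whenever $f\in W(\hat y)+h(\hat y)$. In particular, the translated cones are disjoint as well.

Let $p$ be the joint density of the $f_j$, and define $\hat y(f)$ by $f\in W(\hat y(f))$. The required probability is at least

$$\sum_{\hat y\in Y}\int_{W(\hat y)}p(g+h(\hat y))\,dg\ \ge\ \mathbb E\,\frac{p\big(f+h(\hat y(f))\big)}{p(f)}.$$

For $h\ge0$, Taylor's formula gives

$$\log\frac{p(f+h)}{p(f)}\ge-\sum_jV_j'(f_j)h_j-\frac12\sum_jh_j^2\sup_{t\ge0}V_j''(f_j+t)^+.$$

The result follows from Jensen's inequality. ∎

For CFL the set $H$ comes from Lipschitz functions. Let $\mathcal L$ be the set of 1-Lipschitz functions from $Q$ to $[0,\sqrt2]$. The next lemma is a weighted form of the upper bound in the matching theorem of Ajtai, Komlós and Tusnády (1984). We include the proof, which is that of Bobkov and Ledoux (2021).

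**Lemma 4** *Let $\mu_1,\dots,\mu_s$, $s\ge2$, be independent random signed measures on $Q$ with mean zero, whose total variations satisfy $\mathbb E\|\mu_i\|^2\le\rho^2$. Then*

$$\mathbb E\sup_{\varphi\in\mathcal L}\sum_i\int\varphi\,d\mu_i\le C\rho\sqrt{s\log s}.$$

*Proof.* Extend $\varphi$ by reflection to a function of period 2 in each coordinate. By Parseval's identity its Fourier coefficients satisfy $\sum_{p\in\mathbb Z^2}(1+|p|^2)|\hat\varphi(p)|^2\le C$. Convolution with a Gaussian of covariance $tI$ changes $\varphi$ by at most $\sqrt{2t}$, and multiplies $\hat\varphi(p)$ by $e^{-ct|p|^2}$. With $\mu=\sum\mu_i$, the Cauchy–Schwarz inequality gives

$$\int\varphi\,d\mu\le\sqrt{2t}\sum_i\|\mu_i\|+C\Big(\sum_p\frac{e^{-2ct|p|^2}}{1+|p|^2}\,|\hat\mu(p)|^2\Big)^{1/2}.$$

By independence, $\mathbb E|\hat\mu(p)|^2\le s\rho^2$. For $t=1/s$ the weights in the last sum add up to $O(\log s)$. ∎

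*Proof of Theorem 1.* Let $Y=X^K$, and let $T(y)$ be the minimum transportation cost in (1) for given $y$. It is finite on $Y$, and hence on $\operatorname{conv}(Y)$. Fix $\hat y\in Y$, and let $O$ be its set of open depots. By duality for the transportation problem, there are numbers $\alpha_k$ and $\pi_j\ge0$ with $\alpha_k\le\pi_j+c_{jk}$ for $j\in O$, and

$$T(\hat y)=\sum_kd_k\alpha_k-\sum_{j\in O}u_j\pi_j.$$

Put $\psi(x)=\min_{j\in O}(\pi_j+\tau|x-x_j|)$ and $\varphi=\psi-\min_Q\psi$, so that $\varphi\in\tau\mathcal L$. We have $\psi\ge0$, $\psi(x_k)\ge\alpha_k$, and $\psi(x_j)\le\pi_j$ for $j\in O$. Since also $\sum_{j\in O}u_j\ge d(N)$,

$$\sum_kd_k\varphi(x_k)-\sum_{j\in O}u_j\varphi(x_j)\ge T(\hat y).$$

Let $h_j=u_j\varphi(x_j)$ for all $j\in M$. Every solution of (1) satisfies

$$\sum c_{jk}v_{jk}\ge\sum v_{jk}\big(\varphi(x_k)-\varphi(x_j)\big)\ge\sum_kd_k\varphi(x_k)-h\cdot y\ge T(\hat y)-h\cdot(y-\hat y).$$

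Thus (3) holds with $H=\{(u_j\varphi(x_j))_{j\in M}:\varphi\in\tau\mathcal L\}$.

Let $R=U\tau\sqrt{m\log m}/\sigma$, and apply Lemma 4 to the point masses of weight $u_jV_j'(f_j)$ at $x_j$. These have mean zero, because each density vanishes at both ends of its interval. Proposition 3 gives a probability of at least $\exp(-CR-R^2/\log m)$. This proves the theorem for $R\le1$, and for $R>1$ there is nothing to prove. ∎

## 3 The LP-Relaxation of a Random Instance

From now on we work in the random model with $\tau$ bounded and $m$ large. The positive constants $c$ and $C$ may depend on the parameters of the model and on the bound on $\tau$. The instance is feasible w.h.p., and $(v^*,y^*)$ denotes an optimal solution of (1).

### 3.1 Canonical Prices

For prices $\alpha\in\mathbb R^N$ and $\pi\in\mathbb R_+^M$ define

$$\beta_{jk}=(\alpha_k-\pi_j-c_{jk})^+,\qquad g_j=u_j\pi_j+\sum_kd_k\beta_{jk},\qquad\gamma_j=(g_j-f_j)^+.$$

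The dual of (1) is to maximize $\sum d_k\alpha_k-\sum\gamma_j$. Call $\bar c_{jk}=c_{jk}+\pi_j-\alpha_k$ the *slack* of arc $(j,k)$. For optimal prices and any solution of (1), the weak duality calculation gives

$$\sum c_{jk}v_{jk}+\sum f_jy_j\ \ge\ z_{LP}+\sum_{j,k}\bar c_{jk}^{\,+}v_{jk}+\sum_j\pi_j(u_jy_j-v_j). \tag{4}$$

The complementary slackness conditions are

$$\begin{gathered}v^*_{jk}>0\Rightarrow\bar c_{jk}\le0,\qquad\beta_{jk}>0\Rightarrow v^*_{jk}=d_ky^*_j,\qquad\pi_j>0\Rightarrow v_j^*=u_jy_j^*,\\ y_j^*>0\Rightarrow g_j\ge f_j,\qquad y^*_j<1\Rightarrow g_j\le f_j.\end{gathered}\tag{5}$$

Optimal prices need not be unique. The *canonical prices* are those that lexicographically minimize

$$\Phi(\alpha,\pi)=\Big(\sum_j\gamma_j-\sum_kd_k\alpha_k,\ \ \sum_{j,k}d_k\beta_{jk},\ \ |\alpha|^2+|\pi|^2\Big).$$

The first two components are convex and polyhedral, and the third is strictly convex and coercive. Hence every feasible instance has unique canonical prices. All prices below are canonical.

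**Lemma 5** *Divide the sites of an instance into two parts, and call an arc between the parts a cross arc.*

*(a) If both parts are feasible, and their canonical prices give every cross arc nonnegative slack, then these prices together are canonical for the whole instance.*

*(b) If the whole instance is feasible, and its canonical prices give every cross arc positive slack, then both parts are feasible and the restricted prices are canonical for them.*

*Proof.* Let $\Phi_1$ and $\Phi_2$ belong to the parts. Componentwise $\Phi\ge\Phi_1+\Phi_2$, with equality when all cross arcs have nonnegative slack. This gives (a). In (b), the optimal flow uses no cross arc by (5), so both parts are feasible. Near the canonical prices we have $\Phi=\Phi_1+\Phi_2$. They are therefore a local lexicographic minimum of $\Phi_1+\Phi_2$, and by convexity a global one. ∎

If $\beta_{jk}>0$, we call both $j$ and $k$ *exceptional*. Every arc at a site that is not exceptional has nonnegative slack.

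**Lemma 6** *If depot $j$ is exceptional, then $g_j=f_j$ and $\sum_{k:\beta_{jk}>0}d_k<u_j$.*

*Proof.* Let $\beta_{jk}>0$. If $g_j>f_j$, lower $\alpha_k$ by a small $\varepsilon$. Then $\gamma_j$ falls by $d_k\varepsilon$, so the first component of $\Phi$ does not increase, while the second decreases. Hence $g_j\le f_j$. If $g_j<f_j$, or if $\sum_{k:\beta_{jk}>0}d_k\ge u_j$, then a small increase of $\pi_j$ keeps $\gamma_j=0$ and decreases the second component. ∎

### 3.2 The Prices Are Almost Constant

Open depots in order of increasing $r_j$, the last one fractionally, until their capacity equals $d(N)$. Call this vector $y^\circ$, and let $\lambda$ be the unit price of the last depot. By the law of large numbers, $\lambda$ tends in probability to the constant $\lambda_0>0$ defined by $\Pr(r_j<\lambda_0)=\nu(1+a)/(1+b)$.

**Lemma 7** *W.h.p.*

$$\sum c_{jk}v^*_{jk}+\sum_ju_j|r_j-\lambda|\,|y_j^*-y_j^\circ|\le\tau\sqrt m\log m. \tag{6}$$

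*Proof.* We construct a flow $v^\circ$ for $y^\circ$. The last depot $j$ serves the fraction $u_jy_j^\circ/d(N)\le y_j^\circ$ of every client, at cost $O(\tau)$. The other open depots serve the remaining demand at minimum cost.

Condition on all data except the locations. By Kantorovich duality, this minimum cost is $\tau\sup_{\varphi\in\mathcal L}\int\varphi\,d\mu$, where $\mu$ is remaining demand minus remaining supply. Since $\mu$ has total mass zero, we may subtract from each of its point masses the uniform measure of the same mass. Lemma 4 then shows that $v^\circ$ has expected cost $O(\tau\sqrt{m\log m})$. So w.h.p. its cost is at most $\tau\sqrt m\log m$.

Since $\sum u_jy^*_j\ge d(N)=\sum u_jy_j^\circ$,

$$f\cdot y^*-f\cdot y^\circ\ge\sum_ju_j(r_j-\lambda)(y_j^*-y_j^\circ)=\sum_ju_j|r_j-\lambda|\,|y_j^*-y_j^\circ|.$$

Now (6) follows from the optimality of $(v^*,y^*)$. ∎

Let $\delta=m^{-1/20}$, and for $x\in Q$ define

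$$A(x)=\min_{j\in M}\big(\pi_j+\tau|x-x_j|\big),\qquad B(x)=\max_{k\in N}\big(\alpha_k-\tau|x-x_k|\big).$$

Thus $A(x)$ is the lowest price at which a depot delivers to $x$, and $B(x)$ is the highest price that a client offers at $x$.

**Lemma 8** *W.h.p. $|B(x)-\lambda|\le C\delta$ for all $x\in Q$, and at most $Cm\delta$ sites are exceptional.*

*Proof.* Let

$$P(x,u)=\max\Big\{\sum_k(\alpha_k-\tau|x-x_k|)\,t_k:\ 0\le t_k\le d_k,\ \sum_kt_k\le u\Big\}.$$

This function is $\tau u$-Lipschitz in $x$. It is concave and nondecreasing in $u$, with $P(x,0)=0$. Since $d_k\ge1$, we have $P(x,1)=B(x)^+$.

From $\alpha_k-c_{jk}\le\pi_j+\beta_{jk}$ we get $P(x_j,u_j)\le g_j$. If $y_j^*>0$, then by (5) the choice $t_k=v^*_{jk}/y_j^*$ gives equality. Therefore

$$y_j^*>0\Rightarrow P(x_j,u_j)\ge f_j,\qquad y_j^*<1\Rightarrow P(x_j,u_j)\le f_j. \tag{7}$$

View each depot as a point $(x_j,u_j,r_j)$. By Chernoff's bound on a grid, w.h.p. every cube of side $\delta$ in $Q\times[1,b]\times[\lambda_0/2,2\lambda_0]$ contains at least $cm\delta^4$ depots. Fix $x\in Q$ and a square $S\subset Q$ of side $\delta$ containing $x$.

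Some depot in $S\times[b-\delta,b]\times[\lambda-2\delta,\lambda-\delta]$ has $y_j^*>0$. Otherwise the left-hand side of (6) would be at least $cm\delta^5=cm^{3/4}$. For the same reason some depot in $S\times[1,1+\delta]\times[\lambda+\delta,\lambda+2\delta]$ has $y_j^*<1$. By (7), $P(x,b)\ge b\lambda-C\delta$ and $P(x,1)\le\lambda+C\delta$. As $P(x,u)/u$ is nonincreasing in $u$,

$$|P(x,u)/u-\lambda|\le C\delta\qquad\text{for all }x\in Q,\ 1\le u\le b.$$

The case $u=1$ is the first assertion. For an exceptional depot $j$, Lemma 6 gives

$$P(x_j,u_j)\le f_j=g_j\le u_j\big(\pi_j+\max_k\beta_{jk}\big)=u_jB(x_j),$$

so $|r_j-\lambda|\le C\delta$. W.h.p. every interval of length $2C\delta$ in $[\lambda_0/2,2\lambda_0]$ contains $O(m\delta)$ of the $r_j$. By Lemma 6, each exceptional depot accounts for fewer than $b$ exceptional clients. ∎

*Proof of Theorem 2(a).* Given $u_j\ge1$, the variable $f_j=u_jr_j$ is $\sigma$-smooth. Hence Theorem 1 gives $z_K=z_{IP}$ w.h.p.

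It remains to show that the gap is positive. A depot $j$ that is not exceptional has $\pi_j\ge B(x_j)\ge\lambda-C\delta$. By (5), each client that it serves has $\alpha_k\ge\lambda-C\delta>\sqrt2\tau$. This covers all but $O(m\delta)$ clients. A depot $i$ with $\pi_i=0$ would have $\beta_{ik}>0$ for all of these clients, contrary to Lemma 6. So every $\pi_i$ is positive, and every LP optimum satisfies $\sum u_jy_j=d(N)$. Almost surely no 0–1 vector does so. ∎

### 3.3 The Difference Between the Two Prices

A small group of sites near $x$, with prices strictly between $B(x)$ and $A(x)$, exchanges no flow with the rest of the instance. We show that most points have room for such a group. The difficulty is that the two prices can coincide along a segment from a depot to a client, and such segments may be long. Put

$$\eta=\frac1{10\sqrt m\,(\log m)^{414}},\qquad w=\tau\eta.$$

**Lemma 9** *W.h.p. the set of $x\in Q$ with $A(x)-B(x)\ge10w$ has area $1-o(1)$.*

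*Proof.* In this proof we enlarge the square to side $\sqrt m$, so that the cost per unit distance is $\tau'=\tau/\sqrt m$. Let $\ell=\log^2m$ and $L=\ell^{23}$. Then $10w=\tau'L^{-9}$. Call a point $z$ of the square *good* if the following hold.

(i) Two distinct clients within distance $\ell$ of $z$ each receive flow on an arc of length at most $\ell$.

(ii) No exceptional site is within distance $L$ of $z$.

(iii) The sites within distance $2\ell$ of $z$ are at least $\ell^{-2}$ apart. For depots $j,j'$ and distinct clients $k,k'$ among them, the angle between $x_k-x_j$ and $x_{k'}-x_{j'}$ is at least $\ell^{-9}$.

(iv) Every line through a depot and a client, both within distance $L$ of $z$, has distance at least $L^{-4}$ from $z$.

*Step 1: W.h.p. the points that are not good have area $o(m)$.*

By (6), at most $m/\log m$ clients receive all their flow on arcs longer than $\ell$. W.h.p. every disc of radius $\ell$ centered in the square contains at least $c\ell^2$ clients. If (i) fails at $z$, then all but at most one of the clients in its disc are of this kind. Integrating over $z$ shows that (i) fails on area $O(m/\log m)$.

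By Lemma 8, (ii) fails on area $O(m\delta L^2)$. For fixed $z$, counting pairs and quadruples of sites shows that (iii) fails with probability $O(\ell^2\ell^{-4}+\ell^8\ell^{-9})$. Finally, the expected number of pairs of sites at distance at most $2L$ is $O(mL^2)$, and each pair makes (iv) fail on area $O(L^{-3})$. Markov's inequality completes this step.

*Step 2: If $A(x)$ or $B(x)$ is attained by a site at distance $\Delta>L$ from $x$, then the midpoint $z$ between $x$ and that site is not good.*

We use the exchange argument familiar from optimal transportation. Suppose that $z$ is good, and let $(j,k)$ be either of the two arcs in (i). By (5), $\tau'|x_k-x_j|\le\alpha_k-\pi_j$. If client $q$ attains $B(x)$, then

$$\alpha_k-\alpha_q\le\tau'(|x-x_k|-\Delta),\qquad\alpha_q-\pi_j\le\tau'|x_q-x_j|,$$

where the second inequality holds because $j$ is not exceptional. If depot $p$ attains $A(x)$, then

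$$\pi_p-\pi_j\le\tau'(|x-x_j|-\Delta),\qquad\alpha_k-\pi_p\le\tau'|x_p-x_k|,$$

because $k$ is not exceptional. Let $(\xi,\xi')$ be $(x,x_q)$ in the first case and $(x_p,x)$ in the second. In both cases

$$|x_k-x_j|+\Delta\le|\xi-x_k|+|\xi'-x_j|.$$

Let $e=(\xi'-\xi)/\Delta$. For every vector $t$ we have $|\tfrac\Delta2e+t|\le\tfrac\Delta2+e\cdot t+|t|^2/\Delta$. Using this with $t=x_k-z$ and with $t=z-x_j$ gives

$$|x_k-x_j|-e\cdot(x_k-x_j)\le5\ell^2/L.$$

Since $|x_k-x_j|\ge\ell^{-2}$, the angle $\theta$ between $x_k-x_j$ and $e$ satisfies $1-\cos\theta\le5\ell^{-19}$. Both arcs thus make an angle $O(\ell^{-9.5})$ with $e$, which contradicts (iii).

*Step 3: The points $x$ considered in Step 2 have area $o(m)$.*

Call the set where client $q$ attains $B$ the *cell* of $q$. Distinct cells intersect in null sets. By the triangle inequality, the map $x\mapsto(x+x_q)/2$ sends the cell of $q$ into itself, and it divides areas by 4. By Step 2, the points at which $B$ is attained at distance more than $L$ therefore have at most four times the area of the points that are not good. The same argument applies to $A$.

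*Step 4: Conclusion.*

Outside a set of area $o(m)$, the point $x$ is good, and $A(x)$ and $B(x)$ are attained by sites $p$ and $q$ within distance $L$. By (ii), $\alpha_q-\pi_p\le\tau'|x_p-x_q|$, so

$$A(x)-B(x)\ge\tau'\big(|x-x_p|+|x-x_q|-|x_p-x_q|\big).$$

Project $x$ on the line through $x_p$ and $x_q$. By (iv), this shortens each of the first two distances by at least $L^{-8}/(2L)$. Hence $A(x)-B(x)\ge\tau'L^{-9}$. ∎

### 3.4 Isolated Triples

**Definition 3** An ordered triple $(i,j,k)$ of two depots and a client is *admissible* if $x_i$ and $x_j$ are within distance $\eta$ of $x_k$, and

$$u_i,u_j\in[1,1.1],\qquad d_k\in[1.5,1.6],\qquad r_i\in[\tfrac14\lambda_0,\tfrac12\lambda_0],\qquad r_j\in[\tfrac34\lambda_0,2\lambda_0].$$

It is *isolated* if, in addition, the instance is feasible and every arc between the triple and the other sites has slack at least $w$.

Consider an admissible triple as an instance by itself. Both capacities are smaller than $d_k$, so the capacity constraints imply the upper bounds on the arcs. Depot $i$ is strictly cheaper per unit delivered. The unique LP optimum therefore has

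$$y_i=1,\qquad y_j=(d_k-u_i)/u_j\in[0.36,0.6],\qquad v_{ik}=u_i,\qquad v_{jk}=u_jy_j. \tag{8}$$

By (5), its prices are

$$\pi_j=r_j,\qquad\alpha_k=r_j+c_{jk},\qquad\pi_i=r_j+c_{jk}-c_{ik}. \tag{9}$$

All three are within $w$ of $r_j$, and none depends on $u_j$.

No optimal flow uses an arc between an isolated triple and another site. Hence every LP optimum is given by (8) on such a triple, and the triple is a connected component of its support graph. In particular, isolated triples are disjoint. Let $G$ be their number, and let $\Gamma$ be the set of their fractional depots.

**Lemma 10** *If $\tau\sqrt m\ge(\log m)^{2100}$, then w.h.p. $G\ge\tau\sqrt m/(\log m)^{2072}$.*

*Proof.* Add to the instance $\mathcal I$ an independent random triple $(i,j,k)$, and call the result $\mathcal I^+$. We keep the values of $\tau$, $\eta$ and $w$. Let $p(\mathcal I)$ be the conditional probability that the new triple is isolated in $\mathcal I^+$.

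W.h.p. $\mathcal I$ satisfies Lemmas 8 and 9, and $|\lambda-\lambda_0|\le\lambda_0/8$. Assume this. Suppose that the new triple is admissible, that $x=x_k$ lies in the set of Lemma 9, and that

$$B(x)+4w\le r_j\le B(x)+5w.$$

This has probability at least $c\eta^4w$. Give the triple the prices (9). An arc from an old depot to $k$ has slack at least $A(x)-B(x)-6w\ge4w$. An arc from a new depot to an old client has slack at least $(r_j-w)-w-B(x)\ge2w$. By Lemma 5(a) the triple is isolated. Thus w.h.p. $p(\mathcal I)\ge c\eta^4w$.

We finish by double counting, as in the Mecke formula for point processes. By Lemma 5(b), deleting an isolated triple $t$ leaves the others isolated, so $1+G(\mathcal I^+-t)\ge G(\mathcal I^+)$. Summing over all ordered triples,

$$\sum_t\frac{\mathbf 1[t\text{ is isolated in }\mathcal I^+]}{1+G(\mathcal I^+-t)}\le1.$$

All terms have the same expectation, and therefore

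$$(m+2)(m+1)(n+1)\ \mathbb E\,\frac{p(\mathcal I)}{1+G(\mathcal I)}\le1.$$

By Markov's inequality, w.h.p. $1+G\ge cm^3\eta^4w/\log m$, which is of order $\tau\sqrt m/(\log m)^{2071}$. ∎

**Lemma 11** *Conditionally on the family of isolated triples, the capacities $u_j$, $j\in\Gamma$, are independent and uniform on $[1,1.1]$.*

*Proof.* Change these capacities arbitrarily within $[1,1.1]$, keeping all locations, demands, unit prices and other capacities fixed. By repeated use of Lemma 5(b), the old prices are canonical for each isolated triple and for the rest of the instance. By (9) they remain so after the change. By Lemma 5(a) they are canonical for the new instance. Admissibility and slacks are unchanged, and hence so is the family of isolated triples.

Thus, given the other data, the values of $(u_j)_{j\in\Gamma}$ that produce a specified family form either the empty set or the whole cube $[1,1.1]^\Gamma$. ∎

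## 4 Global and Local Inequalities

### 4.1 The Single-Node Flow Polytope

As in the work on random knapsack problems cited above, we use subset sums to repair a rounding error. We need the following theorem of Lueker (1998), in the form stated by da Cunha et al. (2023). There is a constant $C_0$ such that, for $0<\varepsilon<1/3$ and at least $C_0\log(1/\varepsilon)$ independent uniform variables on $[-1,1]$, with probability at least $1-\varepsilon$ every point of $[-1,1]$ is within $\varepsilon$ of a subset sum.

**Lemma 12** *Take $s$ independent uniform numbers in $[1,1.1]$, with $s$ large. With probability at least $1-e^{-cs}$, every interval $[t,t+e^{-cs}]$ with $s/4\le t\le3s/4$ contains a subset sum.*

*Proof.* Form $\lfloor s/10\rfloor$ disjoint pairs. The first member of a pair minus the second has density at least 5 on $[-0.05,0.05]$. Its distribution is therefore a mixture in which the uniform distribution on that interval has weight $1/2$. Except with exponentially small probability, the uniform component supplies twelve disjoint groups of $\lfloor s/300\rfloor$ differences. Apply Lueker's theorem to each group. With exponentially small failure probability, the subset sums of the differences then approximate every point of $[-0.6,0.6]$ to exponentially small error.

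Let $s_0\le0.11s$ be the sum of the second members. By choosing one member of each pair, we can obtain $s_0$ plus any subset sum of the differences. The unpaired numbers are at most $1.1$ and add up to at least $0.8s$. Adding some of them brings $s_0$ within $0.55$ of the midpoint of the given interval, and the differences make the remaining correction. ∎

**Proposition 13** *Under the assumption of Lemma 10, w.h.p. $z_{SNF}-z_{LP}\le Ce^{-cG}$.*

*Proof.* Choose, by index, 40 disjoint blocks in $\Gamma$, each of size $s=\lfloor G/40\rfloor$. By Lemmas 10–12, w.h.p. the capacities in every block have the property in Lemma 12. Put $\varepsilon=e^{-cs}$.

Consider the points $(v,y)\in\operatorname{conv}(X^{SNF})$ that satisfy

$$(v_j,y_j)=(v_j^*,y_j^*)\ \text{ for }j\notin\Gamma,\qquad\sum_{j\in\Gamma}(u_jy_j-v_j)\le\varepsilon. \tag{10}$$

Let $Z$ be the set of their vectors $(v_j/u_j)_{j\in\Gamma}$. It is compact and convex. We claim that it contains $y^*_\Gamma=(y_j^*)_{j\in\Gamma}$. Let

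$$D=\Big\{e\in\mathbb R^\Gamma:\ \sum_ju_je_j=0,\ \|e\|_\infty\le\tfrac1{20}\Big\}.$$

Take $t\in y^*_\Gamma+D$, and extend it by $t_j=y_j^*$ outside $\Gamma$. Put $\tilde u_j=v_j^*/y_j^*$ if $y_j^*>0$, and $\tilde u_j=0$ otherwise. Then $\tilde u_j\le u_j$, with equality on $\Gamma$, and $\sum\tilde u_jt_j=d(N)$.

Fix a block $J$. A vertex of the intersection of a cube with a hyperplane has at most one fractional coordinate. Write the restriction of $t$ to $M\setminus J$ as a convex combination of such vertices, and round the fractional coordinate at random. This gives a random 0–1 vector $y$ on $M\setminus J$, with means $t_j$, such that

$$\Big|\sum_{j\notin J}\tilde u_j(y_j-t_j)\Big|\le b.$$

Give these depots the loads $v_j=\tilde u_jy_j$. The remaining demand is within $b$ of $\sum_{j\in J}u_jt_j$, which by (8) lies in $[0.31s,0.72s]$. It can therefore be served by a subset of $J$ with unused capacity at most $\varepsilon$.

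We have constructed a random point of $X^{SNF}$. Its mean satisfies (10), and has $v_j/u_j=t_j$ for $j\in\Gamma\setminus J$. Averaging over the 40 blocks gives $t'\in Z$ with $\|t-t'\|_\infty\le1/40$. The total load is $d(N)$, so $\sum_{j\in\Gamma}u_j(t_j-t_j')=0$. We conclude that

$$y_\Gamma^*+D\subseteq Z+\tfrac12D.$$

For every linear function $\phi$ this gives $\phi(y_\Gamma^*)\le\max_Z\phi-\frac12\max_D\phi\le\max_Z\phi$. Hence $y^*_\Gamma\in Z$, as claimed.

The corresponding point of $\operatorname{conv}(X^{SNF})$ has exactly the loads $v_j^*$. Its vector $y$ equals $y^*$ outside $\Gamma$, satisfies $y\ge y^*$, and has $\sum_{j\in\Gamma}u_j(y_j-y_j^*)\le\varepsilon$. Together with the arc flows $v^*_{jk}$ it satisfies (1), and its cost is at most $z_{LP}+2\lambda_0\varepsilon$. ∎

### 4.2 Flow Covers With One Client

**Proposition 14** *Every feasible instance satisfies $z_{FC}-z_{LP}\ge wG/8$.*

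*Proof.* Let $(v,y)$ satisfy (1) and (2), and let $(i,j,k)$ be isolated. Let $I=d_k-v_{ik}-v_{jk}$ be the flow that $k$ receives from other depots. Let $S=(u_iy_i-v_{ik})+(u_jy_j-v_{jk})$ be the capacity of the two depots that is unused or serves other clients. Put $t=2-y_i-y_j$.

The coefficients of $1-y_i$ and $1-y_j$ in (2) are $d_k-u_j$ and $d_k-u_i$, and both are at least $0.4$. Hence $I\ge0.4t$, and

$$S=u_iy_i+u_jy_j-d_k+I\ge0.4-t+I\ge0.4-1.5I.$$

It follows that $I+S\ge1/4$.

Each unit counted in $I+S$ contributes at least $w$ to the sums on the right-hand side of (4). Indeed, the arcs between the triple and other sites have slack at least $w$, and $\pi_i,\pi_j\ge w$ by (9). An arc is counted for at most two triples. Summing over the triples gives the result. ∎

*Proof of Theorem 2(b).* Take $\kappa=2500$. By Lemma 10, w.h.p. $G\ge\tau\sqrt m/(\log m)^{2072}$. Proposition 13 gives the first inequality. Proposition 14 gives $z_{FC}-z_{LP}\ge\tau^2/(80(\log m)^{2486})$, which implies the second. ∎

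## 5 Concluding Remarks

In the random model, the value of the surrogate knapsack polytope is decided by comparing the transportation cost of the whole solution with the fixed cost of a single depot. Below the threshold, the polytope supplies everything that the LP-relaxation lacks. Above it, inequalities on small client sets raise the bound far more than all inequalities for $X^K$ and $X^{SNF}$ together. This agrees qualitatively with Aardal's experiments, and gives a reason to separate over proper subsets of the clients, as her heuristics do.

Our results do not predict the figures in those experiments. Theorem 2 is asymptotic, and its fixed costs lack the economies of scale in the generator of Cornuéjols et al. Part (b) also uses that some clients are larger than some depots. Theorem 1 concerns the complete knapsack polytope, and we do not know whether lifted cover inequalities suffice for exactness.

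We have not tried to reduce the large constant $\kappa$, and the behavior between the two ranges of Theorem 2 remains open. In particular, we do not know whether exactness fails w.h.p. as soon as $\tau\sqrt{m\log m}\to\infty$.
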